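# Counting the Jacobi Matrices with Given Diagonal Entries and Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Jacobi matrix of order $n$ has $2n-1$ parameters, and its diagonal entries and eigenvalues supply $2n-1$ independent numbers. Chu observed that majorization does not guarantee a Jacobi matrix with such data. We ask how many there can be. For almost all data every solution is regular, and we show that the largest possible number of regular solutions lies between $3^{-n}n!$ and $2^{1-n}n!$. For matrices whose graph is any given tree, this number is at most the number of labeled trees with the same vertex degrees, and at least $24^{-n}$ times as large. The construction also shows that deciding whether integer data admit a Jacobi matrix is strongly NP-hard. For complex symmetric tridiagonal matrices, in contrast, every diagonal outside finitely many rational hyperplanes admits every spectrum with the correct trace.

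**Key words.** Schur-Horn theorem, Jacobi matrix, inverse eigenvalue problem, tree, matching polytope, NP-hardness.

**AMS subject classifications.** 15A29, 65F18, 05C50, 68Q17.

## 1. Introduction.

The possible diagonals of a Hermitian matrix with known spectrum are described by a classical result [12].

THEOREM 1.1. *(Schur-Horn) Let $a,\lambda\in\mathbb R^n$. Some Hermitian matrix has diagonal $a$ and eigenvalues $\lambda$ if and only if the two vectors have equal sums and, for every $k$, the $k$ smallest entries of $a$ add up to at least as much as the $k$ smallest entries of $\lambda$.*

Such a matrix can be built by finitely many rotations [4] or by the iteration and the gradient flow of Chu [5], and all solutions have been parametrized [8]. Since the solutions usually form a continuum, Chu considered asking for a *Jacobi matrix*, that is, a symmetric tridiagonal matrix with positive off-diagonal entries. This leaves as many unknowns as equations. He noted that $a=(1,2,3)$, $\lambda=(-5,-4,15)$ then has no solution, and asked which further conditions would ensure one. We begin with a different question: *how many* Jacobi matrices can share their diagonal and their spectrum? The answer also bears on Chu's question.

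The number of unknowns is the same for any tree. Let $T$ be a tree on $\{1,\dots,n\}$, $n\ge3$, with edge set $E$ and degrees $d_v$. We seek a symmetric matrix with diagonal $a$, eigenvalues $\lambda$, entries $b_e>0$ at the edges $e\in E$, and zeros elsewhere. We call this problem (TIEP). Positivity is only a normalization, since a Hermitian matrix with graph $T$ is carried to exactly one such matrix by a diagonal unitary similarity. Jacobi matrices correspond to the path $1,2,\dots,n$. The data are always assumed to have equal sums.

With $c_e:=b_e^2$, the characteristic polynomial is

$$P(z)=\sum_{\mathcal M}\ \prod_{e\in \mathcal M}(-c_e)\prod_{v\text{ not covered by }\mathcal M}(z-a_v), \tag{1}$$

where $\mathcal M$ runs over the matchings of $T$. Let $\Phi_a(c)$ be the vector of coefficients of $z^{n-2},\dots,z^0$ in (1). The (TIEP) prescribes $\Phi_a(c)$. A solution is *regular* if $\Phi_a'(c)$ is nonsingular.

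Special data can have a continuum of solutions, as $a=0$, $\lambda=(-1,0,1)$ shows. By Sard's theorem, however, for each $a$ and almost every $\lambda$ all solutions are regular. Define

$$R(T):=\max_{a,\lambda}\ \#\{\text{regular solutions of the (TIEP)}\},$$

and write $R_n$ when $T$ is the path. Regular solutions survive small changes in the data, so the maximum is attained on an open set.

The (TIEP) behaves differently from its better known relatives. A Jacobi matrix is uniquely determined by its spectrum together with that of its leading submatrix of order $n-1$, and solvability is decided by interlacing [2]. Duarte [7] extended the existence statement to trees. For a star with distinct diagonal entries at the leaves, the (TIEP) is the arrow matrix problem, which has at most one solution [2]. The closest earlier work is Friedland's [9, 10] on the complementary problem, where the off-diagonal entries are given and the diagonal is sought. That problem has $n!$ complex solutions, counted with multiplicity, because its equations have no zeros at infinity. Ours do have such zeros. We know of no earlier count for the Jacobi problem or for general trees.

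Our main result, proved in Sections 2 and 3, is

$$24^{-n}N(T)\le R(T)\le N(T),\qquad N(T):=\frac{(n-2)!}{\prod_v(d_v-1)!}. \tag{2}$$

Here $N(T)$ is the familiar number of labeled trees with degrees $d_1,\dots,d_n$. For Jacobi matrices we obtain the sharper bounds

$$\Big\lfloor\frac n3\Big\rfloor!\,\Big\lfloor\frac{n+1}3\Big\rfloor!\,\Big\lfloor\frac{n+2}3\Big\rfloor!\ \le\ R_n\ \le\ \Big\lfloor\frac n2\Big\rfloor!\,\Big\lfloor\frac{n-1}2\Big\rfloor!. \tag{3}$$

In particular $3^{-n}n!\le R_n\le 2^{1-n}n!$, and $R_3,R_4,R_5=1,2,4$.

In Section 4 we show that solvability of the Jacobi problem is strongly NP-hard. Unless P = NP, therefore, the conditions Chu asked for cannot be both exact and checkable in polynomial time. In Section 5 we prove a tridiagonal counterpart of Friedland's theorem: for diagonals outside finitely many rational hyperplanes, every complex spectrum with the correct trace is attained, always with the same total multiplicity. Examples follow in Section 6.

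## 2. Upper Bounds.

We use the Kushnirenko-Bernstein bound [1]. If the exponents of $m$ polynomials in $m$ variables lie in a convex polytope $\Pi$, then they have at most $m!\operatorname{vol}\Pi$ isolated common zeros in $(\mathbb C\setminus\{0\})^m$. The polytope needed here is the matching polytope, whose volume for forests was studied by Liu [13].

THEOREM 2.1. *The upper bounds in (2) and (3) hold.*

*Proof.* The coefficient of $z^{n-k}$ in (1) has degree at most $\lfloor k/2\rfloor$ in $c$. Bézout's theorem gives the bound $\prod_{k=2}^n\lfloor k/2\rfloor$, which is the right side of (3).

For (2), note that all exponents in $\Phi_a$ lie in

$$\Pi:=\Big\{x\in\mathbb R^E:\ x\ge0,\ \sum_{e\ni v}x_e\le1\text{ for all }v\Big\}.$$

The constraints at the leaves are redundant. So $\Pi$ is the union of the pyramids with apex $0$ over the faces $\Pi_v:=\Pi\cap\{\sum_{e\ni v}x_e=1\}$, where $v$ is not a leaf. Measure $\Pi_v$ by dropping one coordinate $x_e$ with $e\ni v$. Then

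$$(n-1)!\operatorname{vol}\Pi\le(n-2)!\sum_{v\text{ not a leaf}}\operatorname{vol}\Pi_v. \tag{4}$$

For each vertex $u$, consider the simplex of nonnegative vectors $(\xi_{u,e})_{e\ni u}$ with sum $1$, again measured by dropping any one coordinate. The product $\Sigma$ of these simplices has dimension $n-2$ and volume $1/\prod_u(d_u-1)!$.

Root $T$ at $v$ and map $\Pi_v$ into $\Sigma$ by setting $\xi_{u,e}:=x_e$ whenever $e$ joins $u$ to a child. If $e$ joins $w$ to its parent, then $\xi_{w,e}$ is determined by the sum condition at $w$, and the constraint of $\Pi$ at $w$ says that $\xi_{w,e}\ge x_e$. The map is therefore a volume preserving bijection onto

$$\Omega_v:=\{\xi\in\Sigma:\ \xi_{u,e}\le\xi_{w,e}\text{ for each edge }e=uw\text{ with }u\text{ nearer to }v\}.$$

If $v\ne v'$ are not leaves, any edge on the path between them joins two non-leaves and receives opposite inequalities in $\Omega_v$ and $\Omega_{v'}$. Hence $\Omega_v\cap\Omega_{v'}$ has measure zero. The sum in (4) is thus at most $\operatorname{vol}\Sigma$, and $R(T)\le N(T)$. □

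## 3. Clustered Spectra.

To produce many solutions we put the spectrum in three tight clusters and permute the eigenvalues within each cluster. Exact solutions then come from the implicit function theorem, as in the Jacobian method of Monfared and Shader [14].

Root $T$ at a leaf $r$. Let $C(u)$ be the set of children of $u$, and let $k_u:=|C(u)|$. The *color* $\chi_v\in\{0,1,2\}$ is the depth of $v$ modulo $3$. For $w\in C(u)$ put $\delta_w:=\chi_w-\chi_u\in\{1,-2\}$.

Let $\alpha,\mu\in\mathbb R^n$ have equal sums, and let the entries of $\mu$ be distinct. Define

$$y_w:=\alpha_w-\sum_{x\text{ a proper descendant of }w}(\mu_x-\alpha_x).$$

Then $y_r=\mu_r$ and

$$\alpha_u-y_u=\sum_{w\in C(u)}(\mu_w-y_w). \tag{5}$$

Call $(\alpha,\mu)$ *admissible* if the following holds for every $u$ with children. The $2k_u$ numbers $y_w,\mu_w$, $w\in C(u)$, are distinct, the $y$'s and $\mu$'s alternate when sorted, and the largest is a $\mu$ if $\delta_w>0$ and a $y$ if $\delta_w<0$.

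LEMMA 3.1. *If $(\alpha,\mu)$ is admissible, then for all small $\varepsilon>0$ the data $a=\chi+\varepsilon\alpha$, $\lambda=\chi+\varepsilon\mu$ have a regular solution $c(\varepsilon)$. The limit of $c(\varepsilon)/\varepsilon$ exists and, together with $\alpha$, determines all the sets $\{\mu_w:w\in C(u)\}$.*

*Proof.* Label each edge by its endpoint $w$ farther from $r$, and substitute $c_w=\varepsilon\delta_wf_w$. Put

$$Y_w(f):=\alpha_w-\sum_{x\in C(w)}f_x,\qquad q_u(t;f):=\Big(1-\sum_{w\in C(u)}\frac{f_w}{t-Y_w}\Big)\prod_{w\in C(u)}(t-Y_w).$$

Let $n_j$ be the number of vertices of color $j$, and set $z=j+\varepsilon t$ in (1). Each vertex of color $j$ contributes a factor $\varepsilon$, whether or not it is covered. Hence

$$G_j(t;\varepsilon,f):=\varepsilon^{-n_j}P(j+\varepsilon t)\Big/\prod_{\chi_v\ne j}(j-\chi_v)$$

is a polynomial in all its arguments. At $\varepsilon=0$ a matching survives only if each of its edges covers a vertex of color $j$.

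Such a vertex $w$ has weight $t-\alpha_w$ if uncovered, $f_x$ if matched to its child $x$, and $-f_w$ if matched to its parent. Two vertices of the same color have a common neighbor only if they are siblings. So the only restriction is that siblings cannot both use their parent, and

$$G_j(t;0,f)=\prod_{\chi_u\equiv j-1\ (\mathrm{mod}\ 3)}q_u(t;f), \tag{6}$$

with an additional factor $t-Y_r$ when $j=0$.

Define $f^*$ by the partial fraction expansions

$$\prod_{w\in C(u)}\frac{t-\mu_w}{t-y_w}=1-\sum_{w\in C(u)}\frac{f_w^*}{t-y_w}.$$

Alternation gives $\delta_wf_w^*>0$. Expanding at infinity gives $\sum_{C(u)} f_w^*=\sum_{C(u)}(\mu_w-y_w)$, so $Y_u(f^*)=y_u$ for all $u$ by (5). By (6),

$$G_j(t;0,f^*)=\prod_{\chi_v=j}(t-\mu_v). \tag{7}$$

Now consider the $n-1$ equations

$$G_{\chi_v}(\mu_v;\varepsilon,f)=0,\qquad v\ne r, \tag{8}$$

and let $W$ be their Jacobian matrix with respect to $f$ at $(0,f^*)$. Keep $\alpha$ fixed and regard the $\mu_v$, $v\neq r$, as free variables. Locally $f^*$ is a smooth function of them, and (8) holds identically at $(0,f^*(\mu))$. Differentiating shows that $W\,\partial f^*/\partial\mu$ is diagonal with entries $-\partial_tG_{\chi_v}(\mu_v;0,f^*)$. These are nonzero by (7), so $W$ is invertible.

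For small $\varepsilon$, system (8) therefore has a nondegenerate solution $f(\varepsilon)\to f^*$. The corresponding $c$ is positive when $\varepsilon>0$. The polynomial $P$ has the $n-1$ distinct roots $\lambda_v$, $v\ne r$, and the trace forces the last root to be $\lambda_r$. The left sides of (8) are affine functions of $\Phi_a(c)$, so the solution is regular. Finally, $\{\mu_w:w\in C(u)\}$ is the set of roots of $q_u(\,\cdot\,;f^*)$. □

Replacing $\mu$ by $\mu\circ\pi$, where $\pi$ is a color preserving permutation, changes neither the diagonal nor the spectrum. Taking $\varepsilon$ small enough for all $\pi$ at once, we obtain

$$R(T)\ \ge\ \frac{\#\{\pi\text{ color preserving}:(\alpha,\mu\circ\pi)\text{ is admissible}\}}{\prod_uk_u!}. \tag{9}$$

For the path rooted at $1$, put

$$\theta_k:=\chi_k-\chi_{k+1},\qquad F_k(\pi):=\sum_{i\le k}(\mu_{\pi(i)}-\alpha_i).$$

Thus $\theta_k=2$ if $3\mid k$ and $\theta_k=-1$ otherwise. Admissibility of $(\alpha,\mu\circ\pi)$ becomes a signed form of the majorization inequalities:

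$$\theta_kF_k(\pi)>0,\qquad k=1,\dots,n-1. \tag{10}$$

THEOREM 3.2. *The lower bounds in (2) and (3) hold.*

*Proof.* For the path, choose $\alpha$ with sum $0$ and with $\alpha_1+\dots+\alpha_k=-\theta_k$ for $k<n$. Choose distinct $\mu_i$ with sum $0$ and $\sum|\mu_i|<1$. Every color preserving $\pi$ satisfies (10), and (9) gives (3).

For a general tree we choose the data at random, with all choices independent. For $w\ne r$, let $\mu_w$ be uniform on $[0,1]$. Let $\alpha_w$ be uniform on $[0,2]$ if $\chi_w\ne2$, and on $[-1,1]$ if $\chi_w=2$. Put $\alpha_r=0$ and let $\mu_r$ equalize the sums. The entries of $\mu$ are almost surely distinct.

Call $u$ *good* if the numbers $y_w$, $w\in C(u)$, lie in $[0,1]$ and alternate with the $\mu_w$ as admissibility requires. If $w$ is good, then by (5) the number $\alpha_w-y_w$ lies in $[0,1]$ when $\chi_w\ne2$, and in $[-1,0]$ when $\chi_w=2$. This number depends only on the variables at proper descendants of $w$.

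Examine the vertices $u$ in order of decreasing depth, revealing at each step the variables at $C(u)$. Suppose all earlier vertices are good. Conditionally on the earlier variables, the $y_w$, $w\in C(u)$, are then independent and uniform on intervals of length $2$ containing $[0,1]$. So $u$ is good with conditional probability

$$2^{-k_u}\binom{2k_u}{k_u}^{-1}\ge8^{-k_u}.$$

Hence $(\alpha,\mu)$ is admissible with probability at least $8^{1-n}$.

There are at least $3^{1-n}(n-1)!$ color preserving permutations that fix $r$, and each preserves the distribution of $(\alpha,\mu)$. For some outcome, therefore, the numerator of (9) is at least $24^{1-n}(n-1)!$. Since $r$ is a leaf, the denominator is $\prod_v(d_v-1)!$. □

## 4. Solvability.

From now on $T$ is the path. We show that for clustered integer data, condition (10) is sufficient and nearly necessary, and that a polynomial separation of the clusters is enough.

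THEOREM 4.1. *There is an absolute constant $C_0$ with the following property. Let $\alpha,\mu\in\mathbb Z^n$ have equal sums and entries of modulus at most $M$, where $M\ge1$. Suppose the $\mu_i$ of each color are distinct. Let $L\ge C_0n^5M^3$ be an integer, and put $a=L\chi+\alpha$, $\lambda=L\chi+\mu$.*

1. *If some color preserving $\pi$ satisfies (10), then a Jacobi matrix with diagonal $a$ and eigenvalues $\lambda$ exists.*
2. *If such a matrix exists, then some color preserving $\pi$ satisfies $\theta_kF_k(\pi)\ge0$ for all $k<n$.*

*Proof.* Put $K:=5nM$. Consider a Jacobi matrix $J$ with diagonal $a$ and $c_k=L\theta_kg_k$, where $|g_k|\le K$. Set $g_0=g_n=0$ and

$$\nu_i:=a_i+g_i-g_{i-1}.$$

We first compare the eigenvalues of $J$ with the $\nu_i$, using the Schrieffer-Wolff transformation [15]. Norms are operator norms, and all implied constants are absolute.

Write $J=LX+A+B$ with $X=\operatorname{diag}(\chi)$ and $A=\operatorname{diag}(\alpha)$. Define a skew-symmetric $S$ by $S_{ij}=B_{ij}/(L(\chi_i-\chi_j))$ for $|i-j|=1$, and $S_{ij}=0$ otherwise. Then $[S,LX]=-B$, $\|B\|=O(\sqrt{KL})$ and $\|S\|=O(\sqrt{K/L})$. Expanding in commutators gives

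$$e^SJe^{-S}=LX+A+\tfrac12[S,B]+O(K^{3/2}L^{-1/2}).$$

The diagonal entries of $\frac12[S,B]$ are $g_i-g_{i-1}$. Its remaining part $B'$ has norm $O(K)$ and is supported where $|i-j|=2$, so it also joins different colors. Define $S'$ from $B'$ by the same formula. Then $\|S'\|=O(K/L)$, and conjugation by $e^{S'}$ removes $B'$ with a further error $O(K^2/L)$. By Weyl's inequality, if $C_0$ is large enough, the sorted eigenvalues of $J$ differ from the sorted $\nu_i$ by at most

$$\eta:=\frac1{5n}.$$

We may also assume $L>10K$.

For the first assertion, let $g$ range over the cube $|g_k-F_k(\pi)|\le\frac15$, $k<n$. On this cube $\theta_kg_k>0$, $|g_k|\le K$ and $|\nu_i-\lambda_{\pi(i)}|\le\frac25$. The $\lambda_{\pi(i)}$ are distinct integers, so the order of the $\nu_i$ does not depend on $g$. Let $\ell_i(g)$ be the eigenvalue of $J$ having the same rank as $\nu_i$. It is continuous in $g$, and $|\ell_i-\nu_i|\le\eta$. The map with components

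$$g\longmapsto F_k(\pi)-\sum_{i\le k}(\ell_i-\nu_i)$$

sends the cube to itself, so it has a fixed point by Brouwer's theorem. There $\sum_{i\le k}(\ell_i-a_i)=F_k(\pi)$ for $k<n$, and also for $k=n$ by the trace. Hence $\ell_i=\lambda_{\pi(i)}$ for all $i$.

For the second assertion, any solution satisfies

$$2\sum c_k=\sum\lambda_i^2-\sum a_i^2\le8LnM+nM^2,$$

so $|g_k|\le K$. Thus $|\lambda_{\pi(i)}-\nu_i|\le\eta$ for some permutation $\pi$, which preserves colors because $L>10K$. Summing over $i\le k$ gives $|F_k(\pi)-g_k|<1$. Since $F_k(\pi)$ is an integer and $\theta_kg_k>0$, the assertion follows. □

THEOREM 4.2. *Given $a,\lambda\in\mathbb Z^n$, it is strongly NP-hard to decide whether some Jacobi matrix has diagonal $a$ and eigenvalues $\lambda$.*

*Proof.* We reduce from numerical matching with target sums, which is strongly NP-complete [11, problem SP17]. Its input consists of positive integers $x_i,y_i,t_i$, $1\le i\le m$, and we may assume $\sum(x_i+y_i)=\sum t_i$. It asks for permutations $p,q$ with $x_{p(i)}+y_{q(i)}=t_i$ for all $i$.

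Put $n=3m$, $h=3m(m+1)/2$, $W=h+2$ and $\tau_i=t_1+\dots+t_i$. Define

$$\mu_{3i-2}=Wx_i+i,\qquad\mu_{3i-1}=Wy_i+i,\qquad\mu_{3i}=i.$$

Define $\alpha$ through its partial sums $A_k$:

$$A_{3i-2}=W\tau_m+h+1,\qquad A_{3i-1}=W\tau_i+h+1,\qquad A_{3i}=W\tau_i-1,$$

except that $A_n=W\tau_m+h=\sum\mu_i$. Form $a,\lambda$ as in Theorem 4.1, with the least permitted $M$ and $L$. Their entries are polynomially bounded in $m$ and $\tau_m$.

A color preserving $\pi$ consists of three permutations of $\{1,\dots,m\}$. Let $p,q$ be the first two, and put $Z_i:=\sum_{l\le i}(x_{p(l)}+y_{q(l)})-\tau_i$. Always $Z_m=0$ and $F_{3i-2}(\pi)<0$. Moreover,

$$WZ_i-h-1\le F_{3i-1}(\pi)\le WZ_i-1,$$

and, for $i<m$,

$$WZ_i+1\le F_{3i}(\pi)\le WZ_i+h+1.$$

If all $Z_i$ vanish, then (10) holds and a Jacobi matrix exists. If $Z_i\ge1$ then $F_{3i-1}(\pi)>0$, and if $Z_i\le-1$ then $F_{3i}(\pi)<0$. Either violates the necessary condition in Theorem 4.1. So a Jacobi matrix exists exactly when some $p,q$ make all $Z_i$ vanish, which is the matching condition. □

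## 5. Complex Solutions.

We now allow $a,\lambda$ and $c$ to be complex, with $c_k=0$ permitted. A solution $c$ determines a complex symmetric tridiagonal matrix up to the signs of $b_k=\sqrt{c_k}$. The main task is to show that $c$ cannot escape to infinity while the spectrum stays bounded.

Let $\mathcal O=\mathbb C[[t]]$ and $\mathbb K=\mathbb C((t))$. We write $\operatorname{ord}$ for the order in $t$, and a bar for evaluation at $t=0$. Call $a\in\mathbb C^n$ *nonresonant* if $a_2-a_1,\dots,a_n-a_1$ are linearly independent over $\mathbb Q$.

LEMMA 5.1. *Let $a\in\mathcal O^n$ with $\bar a$ nonresonant, and let $c\in\mathbb K^{n-1}$. If $P\in\mathcal O[z]$, then $c\in\mathcal O^{n-1}$.*

*Proof.* If some $c_k=0$, then $P$ is the product of the characteristic polynomials of two blocks. Both lie in $\mathcal O[z]$ by Gauss's lemma, and induction applies. So assume that all $c_k\ne0$.

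Let $s_k:=a_1+\dots+a_k$. After adding one constant to all the $a_i$, we may assume that $\bar s_1,\dots,\bar s_n$ are linearly independent over $\mathbb Q$. The characteristic polynomials of the leading blocks satisfy $P_0=1$ and

$$P_{k+1}=(z-a_{k+1})P_k-c_kP_{k-1}. \tag{11}$$

Consecutive ones are coprime. Replacing $t$ by a root of $t$, we may assume that they all split over $\mathbb K$. The roots $\lambda_j$ of $P=P_n$ lie in $\mathcal O$. We compute

$$\omega:=\sum_j\bar\lambda_j\operatorname{ord}P_{n-1}(\lambda_j)$$

in two ways.

*First computation.* For coprime monic polynomials $f,g$ with roots $x,y\in\mathbb K$, counted with multiplicity, put

$$\langle f,g\rangle:=\operatorname*{res}_{t=0}\sum_xx\,\frac d{dt}\log g(x)=\operatorname*{res}_{t=0}\sum_{x,y}x\,\frac{x'-y'}{x-y}.$$

Then $\langle f,g\rangle-\langle g,f\rangle$ is the residue of the derivative $\sum(x'-y')$, which is zero. At the roots of $P_k$, (11) gives $P_{k+1}=-c_kP_{k-1}$. Hence

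$$\langle P_{k+1},P_k\rangle=\langle P_k,P_{k+1}\rangle=\bar s_k\operatorname{ord}c_k+\langle P_k,P_{k-1}\rangle.$$

Since $\langle P_1,P_0\rangle=0$ and $\langle P_n,P_{n-1}\rangle=\omega$, we get

$$\omega=\sum_{k=1}^{n-1}\bar s_k\operatorname{ord}c_k. \tag{12}$$

*Second computation.* On $\mathcal A:=\mathcal O[z]/(P)$, let $(f,g)$ be the coefficient of $z^{-1}$ in the expansion of $fg/P$ at infinity. This form is unimodular, since its Gram matrix in the monomial basis is antitriangular with ones on the antidiagonal. The $\mathbb K$-valued symmetric form $\beta(f,g):=(P_{n-1}f,g)$ is nondegenerate. Symmetric elimination, with pivots of least order, gives an $\mathcal O$-basis $\phi_1,\dots,\phi_n$ of $\mathcal A$ with

$$\beta(\phi_i,\phi_j)=0\ \ (i\ne j),\qquad \beta(\phi_i,\phi_i)=t^{m_i},\qquad m_1\le\dots\le m_n.$$

For an integer $m$, let $I_m$ be the image in $\bar{\mathcal A}=\mathbb C[z]/(\bar P)$ of the ideal

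$$\{f\in\mathcal A:\ P_{n-1}f\in t^m\mathcal A\}=\{f\in\mathcal A:\ \beta(f,\mathcal A)\subset t^m\mathcal O\}.$$

It is spanned by the $\bar\phi_i$ with $m_i\ge m$. We claim that multiplication by $z$ satisfies

$$\operatorname{tr}(z|I_m)=\bar s_{n-k}\qquad\text{if }m_k<m\le m_{k+1}. \tag{13}$$

For such $m$ the ideal $I_m$ has codimension $k$, so it is generated by a monic divisor $\gamma$ of $\bar P$ of degree $k$. Let $J$ have diagonal $a$, superdiagonal $1$ and subdiagonal $c$, and let $Q$ be the characteristic polynomial of its trailing block of order $k$. By Cramer's rule $\beta(f,g)=e_n^Tf(J)g(J)e_n$, and the three-term recurrence gives $Q(J)e_n=e_{n-k}$. So $\beta(z^j,Q)=0$ for $0\le j<k$.

Take the least $\kappa\ge0$ with $t^\kappa Q\in\mathcal O[z]$. Write $t^\kappa Q=\sum u_i\phi_i$ and $z^j=\sum_i X_{ij}\phi_i$. Then

$$\sum_iX_{ij}\,t^{m_i}u_i=0,\qquad 0\le j<k.$$

The block $(X_{ij})_{i\le k,\,j<k}$ is invertible over $\mathcal O$, because $1,\dots,z^{k-1}$ is a basis of $\bar{\mathcal A}/I_m$. For $i\le k$ it follows that $t^{m_i}u_i\in t^{m_{k+1}}\mathcal O$, and so $\bar u_i=0$. The reduction of $t^\kappa Q$ is thus a nonzero multiple of $\gamma$. This forces $\kappa=0$ and $\bar Q=\gamma$. The trace of $z$ on $\bar{\mathcal A}/I_m$ is therefore $\bar s_n-\bar s_{n-k}$, which proves (13).

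Group the roots of $P$ by their values $\zeta$ at $t=0$. The Chinese remainder theorem gives $\mathcal A=\bigoplus_\zeta\mathcal A_\zeta$, where $z-\zeta$ is nilpotent on $\bar{\mathcal A}_\zeta$. Multiplication by $t^{-m_1}P_{n-1}$ maps each $\mathcal A_\zeta$ into itself. Computing the order of its determinant from its eigenvalues and from its Smith form gives

$$\sum_{\bar\lambda_j=\zeta}\big(\operatorname{ord}P_{n-1}(\lambda_j)-m_1\big)=\sum_{m>m_1}\dim(I_m\cap\bar{\mathcal A}_\zeta).$$

Multiply by $\zeta$, sum over $\zeta$, and use (13). The result is

$$\omega=m_1\bar s_n+\sum_{k=1}^{n-1}(m_{k+1}-m_k)\,\bar s_{n-k}. \tag{14}$$

All coefficients in (12) and (14) are integers. By the independence of the $\bar s_k$, we conclude that $\operatorname{ord}c_{n-k}=m_{k+1}-m_k\ge0$. □

THEOREM 5.2. *For each $n$ there are an integer $D_n\ge1$ and finitely many nonzero linear forms in $a$, with integer coefficients summing to zero, such that the following holds. If none of the forms vanishes at $a\in\mathbb C^n$, then every $\lambda\in\mathbb C^n$ with $\sum\lambda_i=\sum a_i$ is attained by exactly $D_n$ vectors $c\in\mathbb C^{n-1}$, counted with multiplicity. The bounds (3) hold for $D_n$ as well, and $(D_n/n!)^{1/n}$ converges to a limit in $[\frac13,\frac12]$.*

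*Proof.* Let $\Phi(a,c):=(a,\Phi_a(c))$, and let $Z\subset\mathbb C^{2n-1}$ be the set of limits of $\Phi(a,c)$ along sequences with $|c|\to\infty$. Take the closure of the graph $\{(\Phi(a,c),c)\}$ in $\mathbb C^{2n-1}\times\mathbb P^{n-1}$. Then $Z$ is the projection of its part at infinity, so $Z$ is algebraic.

Each point of that part is the limit of a holomorphic arc in the graph. By Lemma 5.1, no point of $Z$ has a nonresonant $a$. Thus $Z$ lies in a countable union of hyperplanes of the stated kind. Each irreducible component of $Z$ lies in one of them, so finitely many suffice. Over the connected complement of these hyperplanes, $\Phi$ is proper. Its fibers there are compact algebraic sets, hence finite, and so $\Phi$ is a branched covering of some degree $D_n\ge1$.

Bézout's theorem gives the upper bound for $D_n$. Also $D_n\ge R_n$, since $R_n$ is attained on an open set of real data.

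For the limit, fix $1\le k<n$ and a nonresonant $a$, and let $v=(1,2,\dots,n-1,n^3)$. At least $n^{-2}\binom{n-1}k\ge n^{-3}\binom nk$ of the $k$-subsets of $\{1,\dots,n-1\}$ have the same sum. Their average is less than the average of $v$. So we can choose $\lambda_j=\xi+\xi'v_j$ with total $s_n$ and with sum $s_k$ on each of these subsets. Nonresonance gives $\xi'\ne0$, so the $\lambda_j$ are distinct.

For each subset, set $c_k=0$ and assign the corresponding eigenvalues to the leading block. This gives disjoint sets of solutions. Each has total multiplicity at least $D_kD_{n-k}$, since additional equations can only lower multiplicities. Hence $x_n:=-\log(D_n/n!)$ satisfies

$$x_n\le x_k+x_{n-k}+3\log n.$$

De Bruijn and Erdős [3] proved that $x_n/n$ has a limit in $[-\infty,\infty)$ whenever such an inequality holds with an increasing error $\varphi(n)$ for which $\sum\varphi(n)/n^2<\infty$. The bounds (3) place the limit in $[\log2,\log3]$. □

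## 6. Examples.

All calculations below are exact.

EXAMPLE 1. For Chu's data $a=(1,2,3)$, $\lambda=(-5,-4,15)$, the equations are $c_1+c_2=126$ and $3c_1+c_2=-294$. The one complex solution is $c=(-210,336)$. If instead $a_1=a_3$, then $a_1$ is an eigenvalue for every $c$. So the exceptional hyperplanes in Theorem 5.2 cannot be dispensed with.

EXAMPLE 2. The two matrices

$$\begin{bmatrix}1&\sqrt2&0&0\\ \sqrt2&2&\sqrt5&0\\0&\sqrt5&3&\sqrt2\\0&0&\sqrt2&4\end{bmatrix},\qquad\begin{bmatrix}1&2&0&0\\2&2&1&0\\0&1&3&2\\0&0&2&4\end{bmatrix}$$

both have characteristic polynomial $z^4-10z^3+26z^2-5z-20$. They attain $R_4=2$.

EXAMPLE 3. We show that $D_6=11$, one less than the Bézout number. Let $a$ be generic. Let $E_k$ be the equation for the coefficient of $z^{6-k}$, homogenized by a variable $t$.

At $t=0$, equation $E_6$ reads $c_1c_3c_5=0$. The cases $c_1=0$ and $c_5=0$ reduce to the leading forms of the problem of order five. Generically these have no nontrivial common zero, as one checks at the diagonal $(0,0,1,1,0)$. So $c_3=0$, and then $E_2$ and $E_4$ give $c_1+c_2=c_4+c_5=0$.

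Write the characteristic polynomials of the two diagonal blocks of order three as $z^3-sz^2+xz+U$ and $z^3-s'z^2+yz+V$. Then $P$ is their product minus

$$c_3\big((z-a_1)(z-a_2)-c_1\big)\big((z-a_5)(z-a_6)-c_5\big).$$

Use $x,y,U,V,c_3$ as coordinates. By $E_3$, the only zero at infinity is $x=y=c_3=0$, $U=-V=1$. There $c_1=g:=1/(a_3-a_1)$ and $c_5=g':=1/(a_6-a_4)$.

In the chart $U=1$, the linear parts of $E_6$ and $E_4$ at this point are

$$-t-gg'c_3\qquad\text{and}\qquad(s-s')t+(g+g')c_3.$$

Their determinant is $gg'(2a_1+a_2-a_5-2a_6)\ne0$. Modulo $t$ and $c_3$, the linear parts of $E_2,E_5,E_3$ are $x+y$, $y-x$ and $(V+1)-sy-s'x$, which are independent. The zero at infinity is therefore simple, and $D_6=12-1=11$.

Consequently the generic solution has degree $11$ over the field generated by $a$ and the coefficients of $P$. Adjoining the eigenvalues does not change this degree, because $11$ is coprime to $6!$. Unlike the construction in [4], then, a Jacobi solution of order six cannot in general be obtained from the data by rational operations and square roots.

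## 7. Conclusion.

Restricting the Schur-Horn problem to a tree makes the number of solutions finite for almost all data, and we have determined the largest such number up to a factor exponential in $n$. For Jacobi matrices it grows factorially, and deciding whether there is any solution is strongly NP-hard. Complex tridiagonal solutions exist for every spectrum with the correct trace, provided that the diagonal avoids finitely many rational hyperplanes.

We have not determined the exponential rate of $R_n/n!$ or of $D_n/n!$ within $[\frac13,\frac12]$. Our real lower bounds use clustered data, and they do not say how many solutions accompany a typical random Jacobi matrix. We also do not know whether an analogue of Theorem 5.2 holds for every tree.
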